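# Orthogonal and Random Gates Are Asymptotically Optimal for Capacity-Limited Top-k Routing of Isotropic Tokens

Claude

*Autonomous unpublished manuscript*

## Abstract

A Mixture-of-Experts layer sends each token to at most $k$ of $n$ experts, and each expert accepts at most $C$ tokens. Expert-Token Resonance (ETR) combines orthogonal gates with bidirectional selection to raise the *training success rate*, the probability that a class-discriminative token reaches its own expert. We determine the asymptotically best rate over all gate geometries and all routing rules in a spherical model. Irrelevant tokens are independent and uniform on the unit sphere of $\mathbb R^d$. The discriminative token has a density that is nondecreasing in its cosine with the correct gate, with the same profile for every class. For fixed $k$, and $n,d\to\infty$ at any relative speed, random gates are optimal up to a factor $1-o(1)$, and so are orthonormal gates when $n\le d$. This holds uniformly in the batch size, the capacity and the noise profile. With these gates, one round of bidirectional selection attains at least a fraction $1-(2\pi C)^{-1/2}-o(1)$ of the optimum. Where a gap can remain, we give a variational formula for the optimum. The main tool is a geometric inequality: many congruent caps in high dimension cannot cover the sphere substantially better than random caps, for any multiplicity of covering. In particular, $n$ congruent caps of total measure one cover at most $1-1/e+o(1)$ of the sphere as $n,d\to\infty$.

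## 1 Introduction

Sparse Mixture-of-Experts (MoE) layers limit computation and communication by giving each expert a fixed number of token slots (Fedus, Zoph, and Shazeer 2022). A smaller capacity is cheaper, but it raises the risk of discarding the token that carries the training signal.

Li et al. (2024a) measure this risk by the training success rate. Their method, ETR, uses orthogonal gating vectors and cosine affinities. Tokens first nominate experts, and experts then select among the nominations. Their analysis estimates the success rates of token-choice routing (TCR) and expert-choice routing (ECR) separately. It leaves open two questions about the design.

The first is **the geometry question**: can another arrangement of gates do better at the same capacity? Orthogonal gates have overlapping acceptance regions, and a clever packing might avoid this waste. With more experts than dimensions, orthogonality is not even available. The second is **the routing question**: how far is bidirectional selection from the best rule that sees the whole batch?

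We answer both asymptotically. We assume independent, uniformly distributed irrelevant tokens and a common, monotone, rotationally symmetric noise profile. The number $k$ is fixed and $n,d\to\infty$. We make three contributions.

1. **The optimal geometry and its success rate.** No geometry beats random gates, or orthonormal gates when they exist, by more than a factor $1+o(1)$. We compute the optimum in every regime of batch size and capacity, and derive a capacity lower bound that applies to every design.

2. **The efficiency of bidirectional selection.** With these gates, one round is asymptotically optimal unless $C$ stays bounded and the batch size is of order $n$. In that regime it loses at most a fraction $(2\pi C)^{-1/2}+o(1)$, and the loss can be positive.

3. **Two general inequalities.** The first bounds multiple coverage by spherical caps by its Poisson value, with no relation required between $n$ and $d$. The second bounds the value of a weighted top-$k$ assignment with i.i.d. tokens using independent random prices.

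## 2 Related Work

### Routing and Capacity

ECR is due to Zhou et al. (2022), and routing by optimal assignment to Lewis et al. (2021). The model with one discriminative token comes from Chowdhury et al. (2023). LocMoE (Li et al. 2024b) relates capacity to token–gate angles for orthogonal gates and uniform data. CIPHER-MoE (Li et al. 2026) compares admission by similarity with admission by arrival order at one expert. These works do not optimize the success rate over geometries.

### Optimal Geometry

Mulgund (2026a,b) proved that the regular simplex is exactly optimal for top-1 decisions in Gaussian noise, including under a false-alarm constraint. A spherical comparison with the simplex appears in arXiv:2612.06442. These results concern the largest affinity of a single token, and the simplex requires $n\le d+1$.

Partial coverings by equal balls were studied by Erdős, Few, and Rogers (1964). Hoehner and Kur (2025) considered the spherical problem and obtained the constant $1-1/e$ for antipodal families with $\log n=o(\sqrt d)$. In that range caps behave like Gaussian half-spaces, so Mulgund's theorem applies as well.

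### Random Assignment

Limits of sparse random assignment problems go back to Karp and Sipser (1981) and Aldous (1992, 2001). Lelarge (2012) treats general degree constraints, and Enriquez et al. (2024) treat weighted matchings on random trees. Xu et al. (2026) show that uniformly random candidate sets of a given size maximize the expected number of placed items, when each item needs one slot.

### Positioning of This Work

Changing the gates changes how many experts suit a token and how well they suit it. A comparison among candidate sets of fixed size therefore does not settle the geometry question. We need to handle top-$k$ selection, unequal thresholds and arbitrarily many experts. To our knowledge, Theorems 4, 7 and 9 are new.

Several techniques are borrowed. Lemma 13 uses Gaussian interpolation in the manner of Plackett (1954) and Berman (1964). The proof of Theorem 9 combines the inequality of Harris (1960) with a maximum principle in the spirit of Mourrat (2021). The construction attaining the variational formula follows Aldous's objective method. The factor $1-(2\pi C)^{-1/2}$ is the usual correlation gap (Yan 2011).

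## 3 Method

This section sets up the model and states the results. Proofs are in the Appendix.

### Model Architecture

**Gates and affinities.** Let $\sigma$ be the uniform probability measure on $S^{d-1}$. A *geometry* is a list $W=(w_1,\dots,w_n)$ of unit vectors. For tokens $x_1,\dots,x_s\in S^{d-1}$, the affinities are $\delta_{ti}=\langle x_t,w_i\rangle$.

**Routing rules.** A *dispatch* is a set of token–expert pairs in which each token appears at most $k$ times and each expert at most $C$ times. A *router* is any rule, possibly randomized, that maps the batch to a dispatch. It may know $W$ and the data distribution.

By *ETR* we mean the following one-round rule. Each token nominates its $k$ experts of highest affinity. Each expert keeps its $C$ nominations of highest affinity, or all of them if it has fewer.

**Assumption 1 (data).** A position $t^*\in[s]$ and a class $i^*\in[n]$ are independent and uniform. Given these, the tokens are independent. The token $x_{t^*}$ has density $f(\langle x,w_{i^*}\rangle)$ with respect to $\sigma$, where $f$ is nondecreasing. Every other token has law $\sigma$.

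Thus $w_i$ is both the direction of class $i$ and its gate. A general router remains free to score tokens in any other way. Examples include a pattern plus isotropic Gaussian noise followed by normalization, and a token uniform in a cap around its gate. Different stages of training can be represented by different $f$.

**Definition 2 (training success rate; Li et al. 2024a).** A router succeeds if its dispatch contains $(t^*,i^*)$. Let $\mathrm{OPT}(W)$ be the largest success probability of any router, and put $\mathrm{OPT}^*=\sup_W\mathrm{OPT}(W)$.

**Definition 3 (reference geometries).** The reference geometries are orthonormal gates, when $n\le d$, and i.i.d. gates with law $\sigma$. For either one, $\mathrm{OPT}^\circ$ is the optimal success rate and $\mathrm{ETR}^\circ$ is that of ETR. For random gates these rates are averaged over $W$.

### Optimal Success Rate and Expert Capacity

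Give each pair the *mark*
$$y_{ti}=n\,\sigma\{x:\langle x,w_i\rangle\ge\delta_{ti}\}.$$
For an irrelevant token it is uniform on $[0,n]$. Define $g$ by $g(y_{ti})=f(\delta_{ti})/n$, with $g=0$ beyond $n$. Then $g$ is nonincreasing and is the density of $y_{t^*i^*}$. Write
$$\lambda(z)=|\{y>0:g(y)>z\}|,\qquad m_j(h)=\mathbb E\min(j,\mathrm{Po}(h)),$$
$$b(r)=\mathbb E\min(C,\mathrm{Bin}(s,r)),\qquad \chi(x)=\sup_{h\ge0}\{m_C(h)-hx\}.$$

A *price* is a nonnegative random variable $\xi$. Set
$$\Lambda_\xi(z)=\mathbb E\lambda(z+\xi),\qquad F(\xi)=\int_0^\infty m_k(\Lambda_\xi(z))\,dz,\qquad \Psi(\xi)=\int_0^\infty\chi(\mathbb P(\xi\le z))\,dz,$$
and
$$\mathcal S(g)=\inf_\xi\Big\{F(\xi)+\frac ns\Psi(\xi)\Big\}.$$
The symbol $\sim$ means that the ratio tends to one.

**Theorem 4.** *Suppose Assumption 1 holds. Fix $k$ and let $n,d\to\infty$, with $s$, $C$ and $f$ varying arbitrarily. For either reference geometry:*

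*(a) $\mathrm{OPT}^\circ\sim\mathrm{OPT}^*$.*

*(b) If $C$ is fixed and $s/n\to\alpha\in(0,\infty)$, then $\mathrm{OPT}^\circ\sim\mathrm{OPT}^*\sim\mathcal S(g)$.*

*(c) In every regime,*
$$\mathrm{ETR}^\circ\sim\frac ns\int_0^\infty b\Big(\frac{m_k(\lambda(z))}{n}\Big)dz,\qquad \mathrm{ETR}^\circ\ge\Big(1-\frac1{\sqrt{2\pi C}}-o(1)\Big)\mathrm{OPT}^*.$$
*Moreover, $\mathrm{ETR}^\circ\sim\mathrm{OPT}^*$ if $C\to\infty$, or $s/n\to0$, or $s/n\to\infty$.*

**Corollary 5.** *In the setting of Theorem 4:*

1. *Let $\mathcal R(y)=\int_0^y g(v)\,\mathbb P(\mathrm{Po}(v)<k)\,dv$. Let $y^*$ solve $m_k(y^*)=nC/s$, with $y^*=\infty$ if $nC/s\ge k$. Then $\mathrm{OPT}^*\le(1+o(1))\mathcal R(y^*)$. If $C\to\infty$, then $\mathrm{ETR}^\circ\sim\mathcal R(y^*)$.*

2. *If the discriminative token is uniform in a cap of measure $\mu/n$ around its gate, then*
$$\mathcal S(g)=\frac1\mu\min_{0\le x\le1}\Big\{m_k(\mu x)+\frac ns\chi(x)\Big\}.$$

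Part 1 is a capacity lower bound for all designs. For fixed $\varepsilon>0$ and large $n,d$, a success rate of $(1+\varepsilon)\mathcal R(y)$ requires
$$C\ \ge\ \frac sn\,m_k(y).$$

**Remark 6.** Both limits are needed. Take the cap model with $k=C=\mu=1$. For $n=2$ and $s=1$, antipodal gates achieve rate $1$ and orthogonal gates achieve $3/4$. For $d=2$ and $s=n\to\infty$, disjoint arcs achieve $1-1/e\approx0.632$, whereas the high-dimensional optimum is approximately $0.544$.

### Two General Inequalities

The first inequality removes the geometry from the problem.

**Theorem 7.** *There are numbers $\varepsilon_{n,d}$, tending to zero as $\min(n,d)\to\infty$, with the following property. Take any $n$ caps in $S^{d-1}$, of measures $p_1,\dots,p_n$. Let $N$ count the caps that contain a uniform point. Then, for every $k\ge1$,*
$$\mathbb E\min(k,N)\le m_k\Big(\sum_i p_i\Big)+\varepsilon_{n,d}\,n\max_i p_i .$$

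The error cannot be replaced by $o(\sum_i p_i)$, because disjoint caps of widely varying sizes can almost fill the sphere.

**Corollary 8.** *Let $n,d\to\infty$. The following hold uniformly in the remaining parameters.*

1. *For $n$ congruent caps of total measure $\Lambda$, the maximum of $\mathbb E\min(k,N)$ is $(1+o(1))m_k(\Lambda)$. In particular, the largest measure they can cover is $(1+o(1))(1-e^{-\Lambda})$.*

2. *Consider $n$ equiprobable codewords of a given common energy in $\mathbb R^d$, with white Gaussian noise and decoding to a list of size $k$. The best probability of correct decoding is $1+o(1)$ times that of the random spherical code of Shannon (1959).*

The second inequality handles competition between tokens. For vectors $u_1,\dots,u_s\in\mathbb R_+^n$, let $V$ be the maximum of $\sum_{(t,i)\in\mathcal M}u_{ti}$ over dispatches $\mathcal M$. For $v\in\mathbb R^n$, put
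$$T(v)=\max_{|J|\le k}\sum_{i\in J}v_i=\int_0^\infty\min(k,\#\{i:v_i>z\})\,dz.\tag{1}$$

**Theorem 9.** *Let $u_1,\dots,u_s$ be i.i.d. integrable vectors in $\mathbb R_+^n$, with arbitrary dependence between coordinates. Let $\boldsymbol\xi$ consist of $n$ independent copies of a price $\xi$, independent of the $u_t$. Then*
$$(1-s^{-1/2})\,\mathbb EV\le s\,\mathbb ET(u_1-\boldsymbol\xi)+n\Psi(\xi).$$

For a deterministic price, $\Psi(\xi)=C\xi$, and the right side is the usual linear programming bound. Random prices account for the fluctuations in demand that this bound ignores.

## 4 Numerical Evaluation

The table evaluates the limits for orthonormal gates in the cap model with $k=\mu=1$. Its entries come from the formulas, not from training runs.

TCR serves nominations in order of arrival. The discriminative token nominates its own expert with probability tending to $1-1/e$, by Theorem 4(c) with $s=1$. It then finds a free slot with probability $\frac1s\sum_t\mathbb P(\mathrm{Bin}(t-1,1/n)<C)=\frac ns\,b(1/n)$.

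| Capacity | $nC/s$ | TCR | ETR | Best geometry and router |
|---|---|---|---|---|
| $C=1$ | $1$ | 0.400 | 0.469 | 0.544 |
| $C=1$ | $1/2$ | 0.273 | 0.359 | 0.420 |
| $C\to\infty$ | $1$ | 0.632 | 0.632 | 0.632 |
| $C\to\infty$ | $1/2$ | 0.316 | 0.500 | 0.500 |

At large capacity, ETR reaches the maximal rate $1-1/e$ with $nC/s=1-1/e$, while TCR needs $nC/s=1$. No design reaches that rate with an asymptotically smaller capacity. At $C=1$, a better router improves on ETR, and a change of geometry then adds nothing in the limit.

## 5 Conclusion

In the spherical model, orthogonal and random gates asymptotically maximize the training success rate. One-round bidirectional selection is also asymptotically optimal, except possibly when experts have boundedly many slots and the batch size is comparable to their number.

The results give no numerical guarantee for a layer with few experts. They describe routing for a given token distribution, and do not cover gradient dynamics or correlated irrelevant tokens.

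## Appendix: Missing Proofs

### A.1 Auxiliary Results

**Lemma 10.** *A router with dispatch $\mathcal M$ has success rate $\frac1s\mathbb E\sum_{(t,i)\in\mathcal M}g(y_{ti})$, where all tokens are now i.i.d. with law $\sigma$. Hence $\mathrm{OPT}(W)=\mathbb EV/s$ for $u_{ti}=g(y_{ti})$.*

*Proof.* The event $(t^*,i^*)=(t,i)$ has probability $1/(sn)$. Given it, the batch has density $f(\delta_{ti})=ng(y_{ti})$ with respect to $\sigma^{\otimes s}$. Sum over $(t,i)$, and maximize separately for each batch. ∎

From now on all tokens are i.i.d. uniform.

The function $m_k$ is increasing, concave and 1-Lipschitz, since $m_k'(h)=\mathbb P(\mathrm{Po}(h)<k)$. Likewise $b$ is increasing and concave. The function $\chi$ is nonincreasing, with $\chi(1)=0$ and $\chi(x)\to\chi(0)=C$ as $x\downarrow0$. By concavity,
$$\chi(m_C'(h))=m_C(h)-hm_C'(h)=C\,\mathbb P(\mathrm{Po}(h)>C).\tag{2}$$
We also use the standard fact that a binomial variable is smaller in convex order than the Poisson variable with the same mean.

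**Lemma 11.** *Let $N\ge0$ have mean $h$.*

*(a) $\mathbb E\min(k,N)\le m_k(h)+\sqrt h$.*

*(b) If $\mathbb E\min(k,N)\le m_k(h)+\eta h$ with $0<\eta\le1/8$, then $\mathbb E\min(k,N)\le(1+2\eta^{1/3})m_k(h)$.*

*Proof.* Let $P$ be Poisson with mean $h>0$. We have $\min(k,P)\ge\min(k,h)\min(1,P/h)$ and $\mathbb E|P-h|\le\sqrt h$. Therefore
$$m_k(h)\ge(1-h^{-1/2})\min(k,h).$$
Since $\mathbb E\min(k,N)\le\min(k,h)$, this proves (a), and it proves (b) for $h\ge\eta^{-2/3}$. For smaller $h$, use $h\le(1+h)(1-e^{-h})\le(1+h)m_k(h)$. ∎

Let $v(\theta)$ be the measure of a cap of angular radius $\theta$.

**Lemma 12.** *Let $0<\theta'\le\theta<\pi/2$, and put $\kappa=\cot\theta'/\cot\theta$ and $D=d\cos^2\theta$. Then*
$$v(\theta')\le\kappa^{1-D}v(\theta).$$
*If $d\to\infty$ and $v(\theta)\to0$, then $D\to\infty$.*

*Proof.* The cotangent of the angle between a uniform point and a fixed axis has density proportional to $(1+a^2)^{-d/2}$. For $a\ge\cot\theta$,
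$$\frac{1+\kappa^2a^2}{1+a^2}\ge\sin^2\theta+\kappa^2\cos^2\theta\ge\kappa^{2\cos^2\theta},$$
by monotonicity and the weighted AM–GM inequality. Substitute $a\mapsto\kappa a$ in the integral for $v(\theta')$. The last claim holds because $\sqrt d$ times a coordinate of a uniform point converges in law to a standard normal. ∎

Write $\varphi$ for the standard normal density and $\bar\Phi$ for its upper tail.

**Lemma 13.** *Let $G_i$ be finitely many jointly Gaussian standard variables, with arbitrary correlations $\rho_{ij}$. Let $c_i\ge c\ge2$, $N=\#\{i:G_i\ge c_i\}$ and $\Lambda=\mathbb EN$. Then*
$$\mathbb E\min(k,N)\le m_k(\Lambda)+3c^{-1/3}\Lambda.$$

*Proof.* By Lemma 11(a) we may assume $\Lambda\le c^{2/3}$. Put $q_i=\bar\Phi(c_i)$ and $\eta=1/c$. Let $G_i^r=\sqrt r\,G_i+\sqrt{1-r}\,G_i'$, where the $G_i'$ are new independent standard normals. Let $N_r$ count the indices with $G_i^r\ge c_i$.

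*Step 1: adding a little noise loses little.* The function $\min(k,N_r)$ is a linear combination of orthant indicators. The second difference of $j\mapsto\min(k,j)$ is $-\mathbf 1\{j=k-1\}$. For $r<1$, Plackett's identity therefore gives
$$\frac d{dr}\mathbb E\min(k,N_r)=-\sum_{i<j}\rho_{ij}\,\varphi_{r\rho_{ij}}(c_i,c_j)\,P_{ij}.$$
Here $\varphi_\rho$ is the bivariate normal density with correlation $\rho$. The number $P_{ij}\in[0,1]$ is the probability of exactly $k-1$ other exceedances, given $G_i^r=c_i$ and $G_j^r=c_j$.

Only negative correlations contribute positive terms. For $x,x'\ge1$ and $0\le a<1$,
$$\varphi_{-a}(x,x')=\frac{1}{2\pi\sqrt{1-a^2}}\exp\Big(-\frac{x^2+x'^2+2axx'}{2(1-a^2)}\Big)\le\varphi(x)\varphi(x')e^{-axx'},$$
because $(1-a^2)^{-1/2}\le\exp(a^2/(1-a^2))$. Also $\varphi(c_i)\le2c_iq_i$. For $r\ge1/2$, each positive term is thus at most
$$4q_iq_j\,|\rho_{ij}|c_ic_j\,e^{-r|\rho_{ij}|c_ic_j}\le\frac{4q_iq_j}{er}\le3q_iq_j.$$
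Integrating, and using continuity at $r=1$, gives
$$\mathbb E\min(k,N)\le\mathbb E\min(k,N_{1-\eta})+\tfrac32\eta\Lambda^2.$$

*Step 2: the noisy count is nearly mixed Poisson.* Given $G$, the count $N_{1-\eta}$ is a sum of independent Bernoulli variables, with means $Q_i$ satisfying $\mathbb EQ_i=q_i$. Each can be coupled to a Poisson variable of mean $Q_i$ so that it exceeds that variable with probability $Q_i-1+e^{-Q_i}\le Q_i^2$. By Jensen's inequality,
$$\mathbb E\min(k,N_{1-\eta})\le\mathbb E\,m_k\Big(\sum_iQ_i\Big)+\sum_i\mathbb EQ_i^2\le m_k(\Lambda)+\sum_i\mathbb EQ_i^2.$$
Now $\mathbb EQ_i^2$ is the probability that two standard normals with correlation $1-\eta$ both exceed $c_i$. Their sum then exceeds $2c_i$. Since $e^{x^2/2}\bar\Phi(x)$ is decreasing,
$$\mathbb EQ_i^2\le\bar\Phi\big(c_i\sqrt{1+\eta/2}\big)\le q_ie^{-c/4}\le q_ic^{-1/3}.$$
Combine the two steps and use $\eta\Lambda\le c^{-1/3}$. ∎

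Let $\Gamma_L$ be the bipartite graph of pairs with $y_{ti}\le L$, with these marks on its edges. Two distinct pairs are *adjacent* if they share a token or an expert.

In the *Poisson tree*, tokens and experts alternate. The child edges of each vertex have marks forming an independent Poisson process on $[0,L]$. The rate is $1$ at tokens and $\alpha$ at experts.

**Lemma 14.** *Take either reference geometry and let $n,d\to\infty$.*

*(a) For fixed $\varepsilon>0$ and adjacent pairs $e,e'$, we have $\mathbb P(y_{e'}\le\varepsilon\mid y_e)\le(\varepsilon+o(1))/n$, uniformly in $y_e$.*

*(b) Let $L$ be fixed and $s/n\to\alpha\in(0,\infty)$. The marked neighborhood of any fixed radius around a given vertex of $\Gamma_L$ converges in law to that of the Poisson tree.*

*Proof. Random gates.* By rotation invariance, two adjacent marks are independent. This gives (a).

For (b), let $v(\theta)=L/n$. Since $\cot(\theta/2)\ge2\cot\theta$, Lemma 12 gives $v(\theta/2)=o(1/n)$. Suppose two caps of radius $\theta$ have centers at least $\theta/2$ apart. Their intersection lies in a cap of radius $\theta'$, where $\cos\theta'=\cos\theta/\cos(\theta/4)$. Then
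$$\cot^2\theta'=\frac{\cos^2\theta}{\sin^2\theta-\sin^2(\theta/4)}\ge\frac{16}{15}\cot^2\theta,$$
so the intersection also has measure $o(1/n)$.

Explore $\Gamma_L$ breadth first. Undiscovered points of each type are independent and uniform outside the caps already searched for that type. Suppose boundedly many points have been discovered, pairwise at least $\theta/2$ apart. Then all but a fraction $o(1)$ of the next cap is unsearched. The marks of the new points are therefore within $o(1)$ in total variation of the required Poisson process. Since $v(\theta/2)=o(1/n)$, the separation persists with probability $1-o(1)$. Balls in the Poisson tree are almost surely finite, so induction proves (b).

*Orthonormal gates.* Write $\delta_{ti}=G_{ti}/|G_t|$ with independent standard Gaussian vectors $G_t\in\mathbb R^d$. Put $y'_{ti}=n\bar\Phi(G_{ti})$. These variables are i.i.d. uniform on $[0,n]$.

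The density of $\sqrt d\,\delta_{ti}$ is proportional to $(1-x^2/d)^{(d-3)/2}$. It is $(1+o(1))\varphi(x)$ uniformly on $|x|\le d^{1/5}$, and the remaining mass is $o(1/n)$ because $n\le d$. Also $|G_t|/\sqrt d$ lies within $d^{-1/3}$ of $1$, except with probability $o(1/n)$. Multiplying a threshold of order $\sqrt{\log n}$ by $1\pm d^{-1/3}$ changes its Gaussian tail by a factor $1+o(1)$. Hence, for each fixed $y>0$, the events $\{y_{ti}\le y\}$ and $\{y'_{ti}\le y\}$ differ with probability $o(1/n)$.

Record marks up to a fixed finite partition of $[0,L]$ into intervals. The two marked graphs then differ in $o(n)$ edges in expectation. The graph with i.i.d. marks converges locally to the Poisson tree, and its ball sizes have bounded second moments. The changed edges therefore affect $o(n)$ balls in expectation, and (b) follows by symmetry.

In (a), pairs sharing an expert are independent. For pairs sharing a token, $\delta_{tj}=\sqrt{1-\delta_{ti}^2}\,\gamma$, where $\gamma$ is an independent coordinate of a uniform point on $S^{d-2}$. The threshold for $y_{tj}\le\varepsilon$ is positive, so $\gamma$ must exceed it. The same density estimate, applied to $\sqrt d\,\gamma$, completes the proof. ∎

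### A.2 Proof of Theorem 7 and Corollary 8

Small caps need not resemble Gaussian half-spaces. They do so after conditioning on a nearby random point, chosen at the right distance.

Put $p=\max_ip_i>0$ and $\Lambda=\sum_ip_i$. We must show that the excess over $m_k(\Lambda)$ is at most $o(np)$ along any sequence with $n,d\to\infty$. If $np\to\infty$, this is Lemma 11(a). Passing to subsequences, we may therefore assume $p\to0$.

Fix $\tau\ge6$. Discard the caps with $p_i<p/\tau$, at a cost of at most $np/\tau$. Let the remaining caps $A_i$ have centers $w_i$ and radii $\theta_i$. Let $\theta$ be the largest radius and $D=d\cos^2\theta$. By Lemma 12, $D\to\infty$ and
$$1\le\cot\theta_i/\cot\theta\le\tau^{1/(D-1)}\to1.$$

**Conditioning.** Define a small angle $\phi$ by
$$\sin\phi=\tau\sin\theta/\sqrt D.$$
Let $Y$ be uniform on the sphere, let $Z$ be a uniform unit vector orthogonal to $Y$, and put $X=Y\cos\phi+Z\sin\phi$. Then $X$ is uniform and $(X,Y)$ is exchangeable.

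Write $w_i=Y\cos\psi_i+e_i\sin\psi_i$, with $\psi_i\in(0,\pi)$ and $e_i$ a unit vector orthogonal to $Y$. Then
$$X\in A_i\iff\sqrt d\,\langle Z,e_i\rangle\ge c_i,\qquad c_i=\sqrt d\,\frac{\cos\theta_i-\cos\phi\cos\psi_i}{\sin\phi\sin\psi_i}.$$
Call $i$ *regular* if $c_i\in[\tau/2,2\tau]$. This property depends only on $Y$.

**Most caps containing $X$ are regular.** Condition on $X\in A_i$, and let $\beta$ be the angle between $X$ and $w_i$. Since $d\cos^2\theta_i\ge D$, Lemma 12 shows that
$$J=(D-1)\log(\cot\beta/\cot\theta_i)\ge0$$
satisfies $\mathbb P(J>x)\le e^{-x}$.

The following estimates hold in probability, uniformly in $i$. The ratios $\cos\beta/\cos\theta$ and $\sin\theta/\sin\beta$ are at least one, and their product tends to one. So both tend to one. Since $|\psi_i-\beta|\le\phi=o(\sin\theta)$, we also have $\sin\psi_i\sim\sin\theta$. The derivative of $\cos\beta$ with respect to $\log\cot\beta$ is $\sin^2\beta\cos\beta$, so
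$$\cos\beta-\cos\theta_i=(1+o(1))\,J\sin^2\theta\cos\theta/D.$$

By exchangeability, $\cos\psi_i=\cos\phi\cos\beta+\gamma\sin\phi\sin\beta$, where $\gamma$ is distributed as a coordinate of a uniform point on $S^{d-2}$. Substitution gives
$$c_i=\sqrt d\left[\frac{\sin\phi\cos\beta}{\sin\psi_i}-\frac{\cos\beta-\cos\theta_i}{\sin\phi\sin\psi_i}-\gamma\,\frac{\cos\phi\sin\beta}{\sin\psi_i}\right]=\tau-\frac J\tau-\sqrt d\,\gamma+o_{\mathbb P}(1).$$
Thus $i$ is irregular with conditional probability at most $\omega(\tau)+o(1)$, where $\omega(\tau)=e^{-\tau^2/5}+2\bar\Phi(\tau/5)$. The expected number of irregular caps containing $X$ is at most $(\omega(\tau)+o(1))np$.

**Regular caps are nearly Gaussian.** Let $N_{\rm reg}$ count the regular caps containing $X$, and put $\Lambda_Y=\mathbb E[N_{\rm reg}\mid Y]$. Given $Y$, write $Z=G/|G|$, with $G$ standard Gaussian in $Y^\perp$. Let $N'$ count the regular $i$ with
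$$\langle G,e_i\rangle\ge(1-d^{-1/4})c_i.$$
The event $|G|\ge(1-d^{-1/4})\sqrt d$ is independent of $(Y,Z)$ and has probability $1-o(1)$. On this event $N'\ge N_{\rm reg}$. Hence
$$(1-o(1))\,\mathbb E[\min(k,N_{\rm reg})\mid Y]\le\mathbb E[\min(k,N')\mid Y].$$

The regular thresholds lie in a fixed compact interval. So $\mathbb E[N'\mid Y]=(1+o(1))\Lambda_Y$, uniformly in $Y$. Lemma 13 with $c=\tau/3$ now gives
$$\mathbb E[\min(k,N_{\rm reg})\mid Y]\le m_k(\Lambda_Y)+(5\tau^{-1/3}+o(1))\Lambda_Y.$$
Average over $Y$, using concavity and $\mathbb E\Lambda_Y\le\Lambda$. Restoring the irregular and discarded caps, we get
$$\mathbb E\min(k,N)\le m_k(\Lambda)+\big(\tau^{-1}+\omega(\tau)+5\tau^{-1/3}+o(1)\big)np.$$
No error term depends on $k$. Letting $\tau\to\infty$ proves Theorem 7. ∎

*Proof of Corollary 8.* The upper bound in part 1 follows from Theorem 7 and Lemma 11(b). Random centers give $\mathbb E\min(k,\mathrm{Bin}(n,\Lambda/n))\ge m_k(\Lambda)$ on average.

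For part 2, take codewords $aw_i$ and standard Gaussian noise $G$. The optimal probability of correct decoding is $\frac1n\mathbb ET(\ell)$, where $\ell_i=\exp(a\langle G,w_i\rangle-a^2/2)$. Given $|G|$, the events $\{\ell_i>z\}$ are congruent caps. Apply the two bounds just proved inside (1), and integrate. ∎

### A.3 Proof of Theorem 9

The polytope of fractional dispatches is integral. For a finite multiset $A$ of utility vectors, linear programming duality therefore gives
$$V(A)=\min_{\pi\in\mathbb R_+^n}\mathcal L_A(\pi),\qquad\mathcal L_A(\pi)=C\sum_i\pi_i+\sum_{u\in A}T(u-\pi).$$
By (1), $\mathcal L_A$ is submodular. Its minimizers form a nonempty compact set closed under coordinatewise maxima. Let $\pi(A)$ be the largest minimizer.

A *probe* of type $(i,v)$ is a token with utility $v$ for expert $i$ and zero for all others.

**Lemma 15.** *(a) Adding tokens does not decrease $\pi(A)$. (b) Adding a token $u$ raises $V$ by at most $T(u-\pi(A))$. (c) Adding a probe $(i,v)$ raises $V$ by exactly $(v-\pi_i(A))_+$.*

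*Proof.* For (a), let $A\subseteq B$ and $\pi'=\pi(A)\vee\pi(B)$. Submodularity and the minimality of $\pi(A)$ give $\mathcal L_A(\pi')\le\mathcal L_A(\pi(B))$. The function $\mathcal L_B-\mathcal L_A$ is nonincreasing, so $\pi'$ minimizes $\mathcal L_B$. Hence $\pi'=\pi(B)$.

For (b), evaluate the new dual function at $\pi(A)$.

For (c), let $\Delta$ be the loss in $V(A)$ when one slot of expert $i$ is removed. The probe gains $(v-\Delta)_+$, so (b) gives $\Delta\ge\pi_i(A)$. For $v=\Delta$ the gain is zero. A minimizer of $\mathcal L_A(\pi)+(\Delta-\pi_i)_+$ must then minimize $\mathcal L_A$ and satisfy $\pi_i\ge\Delta$. Thus $\pi_i(A)=\Delta$. ∎

**Discretization.** Round utilities and prices down to multiples of $\eta$, and truncate them at $M\eta$. This does not increase $\Psi$, and it increases $T(u-\boldsymbol\xi)$ by at most $k\eta$. Next, reset each price to zero independently with a small probability. This does not increase $\Psi$, and it changes $\mathbb ET$ arbitrarily little. The original $\mathbb EV$ is recovered as $M\to\infty$ and then $\eta\to0$.

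After scaling, we may therefore assume that utilities and prices lie in $\{0,\dots,M\}$ and that $\mathbb P(\xi=0)>0$.

**Interpolation.** Let $A_{r,h}$ contain $\mathrm{Po}(rs)$ independent copies of $u_1$. Independently, let it contain $\mathrm{Po}(h_{iv})$ probes of each type $(i,v)\in[n]\times[M]$. Fix $K>s\,\mathbb ET(u_1-\boldsymbol\xi)$, and consider
$$H(r,h)=\mathbb EV(A_{r,h})-\sum_{i,v}h_{iv}\,\mathbb E(v-\xi)_+-Kr,\qquad r\in[0,1],\ h\ge0.$$
We have $V\le nCM$, and every $\mathbb E(v-\xi)_+$ is positive. So $H$ attains its maximum at some $(r,h)$. We claim that $r=0$.

The derivative of a Poisson expectation with respect to an intensity is the expected gain from one added point. Write $\pi=\pi(A_{r,h})$. At the maximum, $\partial H/\partial h_{iv}\le0$, so Lemma 15(c) gives
$$\mathbb E(v-\pi_i)_+\le\mathbb E(v-\xi)_+\quad\text{for all }i\text{ and all integers }v\le M.\tag{3}$$

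Fix a utility vector $u$ and a level $z$. The multiset $A_{r,h}$ is described by finitely many independent Poisson counts. By Lemma 15(a), the indicators $I_i=\mathbf 1\{u_i-\pi_i>z\}$ are decreasing functions of these counts. Replace them one at a time by independent copies. If $Q$ is the sum of the other indicators at the current step, then
$$\min(k,I_i+Q)=\min(k,Q)+I_i\mathbf 1\{Q<k\}.$$
Given the copies already introduced, $\mathbf 1\{Q<k\}$ is increasing in the counts. Harris's inequality says that an increasing and a decreasing function of independent variables have nonpositive covariance. So no replacement decreases the expectation. By (1),
$$\mathbb ET(u-\pi)\le\mathbb ET(u-\tilde\pi),$$
where $\tilde\pi$ has independent coordinates with the same marginals as $\pi$.

The coordinates of $\pi$ are integers, by the proof of Lemma 15(c). As a function of $\tilde\pi_i$ alone, $T(u-\tilde\pi)$ is therefore a constant plus $(v-\tilde\pi_i)_+$, for some integer $v\le M$. By (3), we may replace each $\tilde\pi_i$ in turn by $\xi_i$ without decreasing the expectation. Lemma 15(b) now yields
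$$\partial H/\partial r\le s\,\mathbb ET(u_1-\boldsymbol\xi)-K<0.$$
This forces $r=0$.

**The endpoint.** At $r=0$, each expert takes its $C$ best probes. Put $a_{iz}=\sum_{v>z}h_{iv}$. Since $\mathbb E(v-\xi)_+=\sum_{z=0}^{v-1}\mathbb P(\xi\le z)$,
$$H(1,0)\le H(0,h)=\sum_i\sum_{z=0}^{M-1}\big[m_C(a_{iz})-a_{iz}\mathbb P(\xi\le z)\big]\le n\Psi(\xi).$$
Letting $K$ decrease proves the bound, without a prefactor, for a batch of $\mathrm{Po}(s)$ tokens.

Finally, a batch of $j$ tokens has expected value at least $\min(1,j/s)\,\mathbb EV$. For $j<s$, this follows by restricting an optimal dispatch of $s$ tokens to a random subset. Since $\mathbb E\min(1,\mathrm{Po}(s)/s)\ge1-s^{-1/2}$, the theorem follows. ∎

### A.4 Proof of Theorem 4(b)

Call a price *$\varepsilon$-anchored* if it has a smallest value, taken with probability at least $\varepsilon$. Given any price $\xi$, let $z_0=\inf\{z:\mathbb P(\xi\le z)\ge\varepsilon\}$. Then $\xi'=\max(\xi,z_0)$ is $\varepsilon$-anchored, and
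$$F(\xi')\le F(\xi),\qquad\Psi(\xi')\le\frac C{\chi(\varepsilon)}\Psi(\xi).\tag{4}$$
The factor $C/\chi(\varepsilon)$ tends to one as $\varepsilon\to0$.

**Upper bound.** Fix any geometry and an $\varepsilon$-anchored price $\xi$ with smallest value $z_0$. Let $N_z=\#\{i:g(y_{1i})>z+\xi_i\}$, which has mean $\Lambda_\xi(z)$. Given $\boldsymbol\xi$, it counts caps of measures
$$\frac{\lambda(z+\xi_i)}n\le\frac{\lambda(z+z_0)}n\le\frac{\Lambda_\xi(z)}{\varepsilon n}.$$
Theorem 7 and Jensen's inequality give
$$\mathbb E\min(k,N_z)\le m_k(\Lambda_\xi(z))+\frac{\varepsilon_{n,d}}\varepsilon\Lambda_\xi(z).$$
By Lemma 11(b) and (1), $\mathbb ET(u_1-\boldsymbol\xi)\le(1+o(1))F(\xi)$. The error is uniform in $W$, $g$ and the anchored price. Apply Theorem 9 and Lemma 10, take the infimum using (4), and let $\varepsilon\to0$. We obtain
$$\mathrm{OPT}^*\le(1+o(1))\,\mathcal S(g).$$

**Lower bound: reduction to a fixed profile.** Take a reference geometry, and write $V_g$ for the value with utilities $g(y_{ti})$. Both $V_g$ and $\mathcal S(g)$ are homogeneous in $g$. We rescale so that $\int_0^1g=1$. Taking $\xi=0$ shows that $\mathcal S(g)\le\int_0^kg\le k$.

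Put $a=1/(2+2\alpha)$. The pairs with mark at most $a$ that have no adjacent pair with mark at most $a$ form a dispatch. By Lemma 14(a), $\mathbb EV_g/s\ge a/3$ for large $n,d$. It therefore suffices to prove the additive estimate
$$\mathbb EV_g/s\ge\mathcal S(g)-o(1),\tag{5}$$
uniformly in $g$. We make three reductions, each with an arbitrarily small uniform error.

*First, replace $g$ by $g\mathbf 1_{[0,L]}$.* This does not increase $V_g$, and it replaces $\lambda$ by $\min(\lambda,L)$. Take an $\varepsilon$-anchored price. If $\lambda(z+z_0)\le L$, then $\Lambda_\xi(z)$ is unchanged. Otherwise its new value is at least $\varepsilon L$. So $F$ retains at least a fraction $m_k(\varepsilon L)/k$ of its value. By (4), $\mathcal S$ changes arbitrarily little when $\varepsilon$ is small and $L$ is then large.

*Second, replace $g$ by $g\wedge M$, with $M>2$.* Since $m_k$ is 1-Lipschitz, $\mathcal S$ is 1-Lipschitz in the $L^1$ norm of $g$. Hence
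$$\mathcal S(g)\le\mathcal S(g\wedge M)+\int(g-M)_+.$$
Note that $g(y)>M/2$ implies $y<2/M$, and that $\int(g-M)_+\le1$.

Call a pair *isolated* if its utility exceeds $M$ and no adjacent pair has mark at most $2/M$. Insert all isolated pairs into an optimal dispatch for $g\wedge M$. Each insertion displaces at most two pairs, each of utility at most $M/2$. So the truncated value does not fall. By Lemma 14(a),
$$\frac{\mathbb EV_g}s\ge\frac{\mathbb EV_{g\wedge M}}s+\Big(1-\frac{2(1+\alpha)}M-o(1)\Big)\int(g-M)_+.$$
The error in (5) is therefore $O(1/M)+o(1)$.

*Third, use compactness.* The nonincreasing functions from $[0,L]$ to $[0,M]$ have finite $L^1$ nets consisting of step functions. Both $\mathbb EV_g/s$ and $\mathcal S(g)$ are 1-Lipschitz in $L^1$. So we may assume that $g$ is a fixed step function.

Finally, add independent $\mathrm{Unif}[0,\eta]$ noise to the utility of each edge of $\Gamma_L$. This changes $V/s$ by at most $k\eta$. Let $\lambda(z)$ now denote the rate of child edges with utility above $z$ at a token of the Poisson tree. It is bounded and continuous, and it is at least its previous value. So it suffices to achieve the value $F(\xi)+\Psi(\xi)/\alpha$ per token, for some price $\xi$ and this new $\lambda$.

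**Prices on the tree.** Consider the following equations for the laws of two prices, for $z\ge0$:
$$\mathbb P(\zeta\le z)=\mathbb P\big(\mathrm{Po}(\Lambda_\xi(z))<k\big),\qquad\mathbb P(\xi\le z)=\mathbb P\big(\mathrm{Po}(\alpha\Lambda_\zeta(z))<C\big).\tag{6}$$
Each equation defines a weakly continuous map that reverses stochastic order. Iterating their composition from $\xi=0$ gives an increasing sequence of laws on a bounded interval. Its limit yields a solution of (6).

Put independent prices at a given depth of the Poisson tree, with law $\zeta$ at tokens and law $\xi$ at experts. Compute prices upward as follows. The *bid* along a child edge is its utility minus the child's price. A token's price is its $k$-th largest positive bid, and an expert's price is its $C$-th largest. The price is zero if there are too few positive bids. By (6), these constructions are consistent as the depth grows. Kolmogorov's theorem gives prices on the whole tree.

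*Select* an edge at the root if its bid exceeds the price the root would have without that edge. Bids almost surely have no ties. So the selected edges carry the largest positive bids, up to $k$ at a token root and up to $C$ at an expert root.

By the Mecke formula for Poisson processes, the tree seen from a root edge has the same law for both types of root. It consists of an independent token-rooted tree and expert-rooted tree, joined by an independent edge. The edge is selected exactly when its utility $u_e$ exceeds $\zeta_e+\xi_e$, the sum of the root prices of these two trees. The intensity of root edges at an expert is $\alpha$ times that at a token.

At a token root, the number of bids above $z$ is $\mathrm{Po}(\Lambda_\xi(z))$. Hence
$$\mathbb E\sum_{e\text{ selected}}(u_e-\xi_e)=F(\xi).$$
At an expert root, $\xi_e$ equals the $(C+1)$-th largest positive bid for every selected $e$, or zero if there is none. When it is positive, exactly $C$ edges are selected. By (2) and (6),
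$$\mathbb E\sum_{e\text{ selected}}\xi_e=\int_0^\infty C\,\mathbb P\big(\mathrm{Po}(\alpha\Lambda_\zeta(z))>C\big)\,dz=\Psi(\xi).$$
The expected selected utility at a token root is thus $F(\xi)+\Psi(\xi)/\alpha$.

**Transfer to the finite graph.** Let $P_R(e)$ be the conditional probability that $e$ is selected, given its neighborhood of radius $R$ with utilities but without prices. By martingale convergence, $P_R\to P_\infty$ in $L^1$. The sum of $P_\infty$ over the edges at the root is the conditional expected number of selected edges. It is at most $k$ at a token and at most $C$ at an expert.

In $\Gamma_L$, give an edge the fractional weight $P_R(e)$ if its neighborhood is a tree, and zero otherwise. Since $g$ is a step function and the added noise is i.i.d., Lemma 14(b) gives convergence of neighborhoods with utilities in total variation. The degrees are uniformly integrable, because their laws and their means converge.

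It follows that the expected total excess over the constraints is at most $(\epsilon_R+o(1))n$, where $\epsilon_R\to0$ as $R\to\infty$. The expected utility per token tends to $F(\xi)+\Psi(\xi)/\alpha$ as $n,d\to\infty$ and then $R\to\infty$. Remove the excess weight. Utilities are bounded, so the loss per token is negligible in this limit. By integrality, some dispatch is at least as valuable as the resulting fractional one. This proves (5), and hence part (b). ∎

### A.5 Proof of Theorem 4(c) and 4(a)

For a level $\Lambda\in(0,n]$, let $B(\Lambda)$ be the expected number of dispatched pairs with mark at most $\Lambda$. By Lemma 10, the success rate is
$$\frac1s\int_0^\infty B(\lambda(z))\,dz.\tag{7}$$
It suffices to compare $B$ uniformly in $\Lambda$. We therefore let $\Lambda$ vary along the sequence and pass to subsequences freely. Put $r=m_k(\Lambda)/n$.

**Every design.** Corollary 8 bounds the contribution of each token. Each expert has $\mathrm{Bin}(s,\Lambda/n)$ marks at most $\Lambda$. Hence, for every geometry and router,
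$$B(\Lambda)\le(1+o(1))\,n\min(C,sr)\qquad\text{and}\qquad B(\Lambda)\le n\,b(\Lambda/n).\tag{8}$$

**ETR with a reference geometry.** Let $r_i$ be the probability, given $W$, that a token nominates expert $i$ with mark at most $\Lambda$. Experts keep their smallest marks, so $B(\Lambda)=\mathbb E\sum_ib(r_i)$. We claim that
$$\mathbb E(1-r_1/r)_+\to0.\tag{9}$$

Suppose first that $\Lambda$ is fixed. The number $r_1$ does not depend on $s$, so take $s=n$. By Lemma 14(b), the number of these nominations at expert 1 converges to a Poisson variable with mean
$$\int_0^\Lambda\mathbb P(\mathrm{Po}(y)<k)\,dy=m_k(\Lambda).$$
This count is dominated by $\mathrm{Bin}(n,\Lambda/n)$, so its first two factorial moments converge. Given $W$ it is $\mathrm{Bin}(n,r_1)$. Thus $nr_1\to m_k(\Lambda)$ in $L^2$.

Monotonicity in $\Lambda$ now proves (9) whenever $\Lambda$ has a limit in $(0,\infty]$. If $\Lambda\to0$, then $r_1\le\Lambda/n$, and Lemma 14(a) gives $\mathbb Er_1\sim\Lambda/n\sim r$. So (9) holds in that case too.

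Concavity gives $b(r_i)\ge\min(1,r_i/r)\,b(r)$. By (9) and symmetry, $B(\Lambda)\ge(1-o(1))\,nb(r)$. Conversely, $\sum_ir_i\le(1+o(1))nr$ by Corollary 8, and concavity gives the matching upper bound. Therefore
$$B(\Lambda)\sim n\,b(r).\tag{10}$$
Together with (7), this is the formula for $\mathrm{ETR}^\circ$.

**Comparison.** By convex order, concavity and Stirling's formula,
$$b(r)\ge m_C(sr)\ge\min(C,sr)\,\frac{m_C(C)}C\ge\min(C,sr)\Big(1-\frac1{\sqrt{2\pi C}}\Big).\tag{11}$$
Here we used $m_C(C)/C=1-e^{-C}C^C/C!$. With (8) and (10), this gives the stated ratio and the case $C\to\infty$.

If $s/n\to0$, then $sr\to0$ and $b(r)\sim sr$, which matches the first bound in (8).

Now let $s/n\to\infty$ with $C$ bounded. If $\Lambda\to0$, then $r\sim\Lambda/n$, so $b(r)\sim b(\Lambda/n)$, which matches the second bound in (8). If $\Lambda$ is bounded away from zero, then $sr\to\infty$ and $b(r)\sim C$, which matches the first. This proves (c).

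Every sequence has a subsequence covered by (b) or by the last statement of (c). Part (a) follows. ∎

### A.6 Proof of Corollary 5

For part 1, (7) and (8) bound $\mathrm{OPT}^*$ by $1+o(1)$ times
$$\int_0^\infty\min\Big(\frac{nC}s,\,m_k(\lambda(z))\Big)dz=\int_0^{y^*}g(y)\,m_k'(y)\,dy=\mathcal R(y^*).$$
By (10) and (11), ETR with a reference geometry attains this value asymptotically when $C\to\infty$.

For part 2, $\lambda(z)=\mu\mathbf 1\{z<1/\mu\}$. Write $x(z)=\mathbb P(\xi\le z)$. Substituting $z\mapsto1/\mu-z$ in $F$ gives
$$F(\xi)+\frac ns\Psi(\xi)\ge\int_0^{1/\mu}\Big[m_k(\mu x(z))+\frac ns\chi(x(z))\Big]dz.$$
This is at least the stated minimum. Equality holds for the price that equals $0$ with the minimizing probability $x$ and equals $1/\mu$ otherwise. ∎
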